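# A short proof of the learning-rate formulas for adaptive Kalman estimation of neural encoding models

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive Kalman filter that learns a fixed encoding model trades accuracy against speed through its learning rate $s$. Hsieh and Shanechi gave closed formulas for its steady-state error covariance and for the decay of its expected error, assuming a periodic training signal with a positive definite average information matrix. Their derivation involves approximations. Here we give a short, self-contained proof, which follows the error multiplied by the inverse of the filter's covariance. For the averaged filter, in which every observation carries the average information, we prove the formulas exactly for every $s>0$. For the periodic filter itself, an example shows that they are not exact. We prove that for small $s$ they hold with an explicit relative error of order $\sqrt s$. In both cases the formula for the expected error applies once the filter's covariance has settled, or from the start if that covariance is initialized at the averaged steady state.

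## Author summary

Choosing a learning rate before an experiment requires a prediction of how accurate and how fast the filter will be. The published predictions depend only on an average over the training movement. We show that one change of variable reduces their derivation to two contracting linear recursions. The same recursions bound the error caused by averaging when the learning rate is small.

## Introduction

Brain-machine interfaces often learn their encoding models with a Kalman filter (KF) that treats the unknown parameters as a random walk. The variance $s$ assigned to the walk acts as a learning rate. The main theorem of Hsieh and Shanechi [1, Theorem 1] expresses the steady-state error and the convergence rate in terms of $s$ and the average information per observation. Their calibration rules follow by inverting these expressions.

As described in [1], the derivation has several parts. It establishes asymptotic unbiasedness, solves a matrix Riccati equation in closed form, and solves a recursion for the difference between the true and nominal covariances. A further recursion gives the expected error. The last two steps use approximations, and no bound on their effect is stated in the theorem.

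Related approximations have a long history. The scalar steady-state filter goes back to Muth [2]. Averaged Riccati and Lyapunov equations for small adaptation gains are surveyed by Ljung and Gunnarsson [3]. Rigorous small-gain analyses of tracking algorithms were given by Guo and Ljung [4] and by Aguech, Moulines and Priouret [5]. They allow random regressors and drifting parameters, and in those respects are more general than the setting considered here.

Here we prove the theorem of [1] from elementary matrix identities. Its formulas are false if read as exact identities for the periodic filter (see Results), so we establish the two statements that make up its approximate meaning. Theorem 1 shows that they are exact, for all $s$, when the information in each observation is replaced by its average. Theorem 2 bounds the effect of that replacement for small $s$.

The ingredients are classical. They are the information form of the KF [6], the identity for the difference of two Riccati iterates (see [7, Lemma 2.2]), and the subtraction of partial sums used in averaging theory [8]. Our contribution is to combine them so that no Riccati convergence theorem or stability theorem is needed. Everything used is proved below.

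## Methods

We first specify the filter, then state the two theorems and the calibration rules that follow from them. The proofs are in Appendices A and B. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and a prime denotes transposition.

### The formulas for continuous neural signals

**Adaptive KF.** The observations are $y_t=\tilde v_t'\psi^*+z_t$. The parameter $\psi^*\in\mathbb R^n$ is fixed, $\tilde v_t$ is a known deterministic sequence of period $T$, and $z_t$ is zero-mean white noise of known variance $Z>0$. Put

$$
H_t=\frac{\tilde v_t\tilde v_t'}{Z},\qquad H=\frac1T\sum_{t=1}^T H_t=U\operatorname{diag}(h_1,\dots,h_n)U',
$$

with $U$ orthogonal. As in [1], where $H$ is called $H_{ave}$, we assume $0<h_1\le\dots\le h_n$.

The KF starts from any positive definite $S_{0|0}$. Its nominal covariance $S_{t|t}$ and its error $g_t=\psi^*-\psi_{t|t}$ obey

$$
S_{t|t}^{-1}=(S_{t-1|t-1}+sI)^{-1}+H_t, \tag{1}
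$$

$$
g_t=(I-S_{t|t}H_t)\,g_{t-1}-S_{t|t}\,\xi_t, \tag{2}
$$

where $\xi_t=\tilde v_tz_t/Z$. These are Eqs (3)–(6) of [1], with the observation model substituted. We use only that the $\xi_t$ have mean zero and covariance $H_t$, and are uncorrelated with each other and with a square-integrable $g_0$.

The quantity of interest is $S^*_{t|t}=\mathrm E[g_tg_t']$. For every $s>0$ it differs from $\operatorname{Cov}[g_t]$ by a term that tends to zero (Appendix C). The *averaged filter* is the system (1)–(2) with $H_t=H$ for all $t$, driven by noise of covariance $H$.

**Error and convergence rate of the averaged filter.** Define

$$
\kappa_m=\frac{\sqrt{h_m^2s^2+4h_ms}-h_ms}{2h_m},\qquad K=U\operatorname{diag}(\kappa_m)U',
$$

$$
F=K(K+sI)^{-1},\qquad S_+^*=K(I+F)^{-1},\qquad \rho=\frac{\kappa_1}{\kappa_1+s}. \tag{3}
$$

The matrices $H$, $K$ and $F$ commute. The following theorem contains Eqs (7) and (8) of [1] and the monotonicity and dominance claims that accompany them.

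**Theorem 1.** *Consider the averaged filter with any $s>0$ and any positive definite $S_{0|0}$. Its error covariance satisfies*

$$
\lim_{t\to\infty}S^*_{t|t}=S^*_+=U\operatorname{diag}\!\left(\frac{\kappa_m^2+s\kappa_m}{2\kappa_m+s}\right)U',\qquad
\frac{\kappa_m^2+s\kappa_m}{2\kappa_m+s}=\frac1{\sqrt{h_m^2+4h_m/s}}, \tag{4}
$$

*and these eigenvalues increase strictly with $s$. Its expected error satisfies $\mathrm E[g_t]=F_t\,\mathrm E[g_{t-1}]$, where*

$$
F_t\to F=U\operatorname{diag}\!\left(\frac{\kappa_m}{\kappa_m+s}\right)U',\qquad
\frac{\kappa_m}{\kappa_m+s}=1-\frac{\sqrt{h_m^2s^2+4h_ms}-h_ms}{2}. \tag{5}
$$

*If $S_{0|0}=K$, then $F_t=F$ for every $t$. The eigenvalues of $F$ decrease strictly with $s$. The largest is $\rho<1$, so $\|F^k\|=\rho^k$.*

**Accuracy of the formulas for the periodic filter.** The cost of averaging is governed by the partial sums of $H_t-H$. Let

$$
B_t=\sum_{j=1}^t(H_j-H),\qquad D=\sup_{t\ge0}\|B_t\|,\qquad \chi=\frac{h_n}{h_1},\qquad \epsilon=4\chi D\kappa_1. \tag{6}
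$$

The sequence $B_t$ is periodic, and $-tH\preceq B_t\preceq(T-t)H$ for $0\le t\le T$. Hence $D\le(T-1)h_n$. Also $\kappa_1\le\sqrt{s/h_1}$, so

$$
\epsilon\le4\chi(T-1)h_n\sqrt{s/h_1}. \tag{7}
$$

The case $\epsilon=0$ is the averaged filter.

**Theorem 2.** *Consider the periodic filter (1)–(2), and suppose $0<\epsilon\le\frac12$. For any positive definite $S_{0|0}$,*

$$
\limsup_{t\to\infty}\|S^*_{t|t}-S^*_+\|\le60\chi\epsilon\,\|S^*_+\|. \tag{8}
$$

*Let $\tilde\rho=\rho+\epsilon(1-\rho)<1$. There is a time $t_0$ such that, for all $t\ge t_0$ and $k\ge0$,*

$$
\big\|\mathrm E[g_{t+k}]-F^k\,\mathrm E[g_t]\big\|
\le\chi\big[(1+4\epsilon)\tilde\rho^{\,k}-\rho^k\big]\,\|\mathrm E[g_t]\|
\le5\chi\epsilon\,\|\mathrm E[g_t]\|. \tag{9}
$$

*If $S_{0|0}=K$, one can take $t_0=0$.*

**The inverse functions.** The calibration rules of [1, Theorem 2] follow at once. By (4), $\|S_+^*\|=(h_1^2+4h_1/s)^{-1/2}$. For $0<V_{bd}<1/h_1$, the largest rate with $\|S_+^*\|\le V_{bd}$ is therefore

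$$
s=\frac{4h_1}{V_{bd}^{-2}-h_1^2}. \tag{10}
$$

Next fix a deadline of $k\ge1$ steps and a tolerance $0<E_{rest}<1$, and put $\tau=E_{rest}^{1/k}$. By (12) below, $(1-\rho)^2/\rho=h_1s$. The smallest rate with $\|F^k\|\le E_{rest}$ is therefore

$$
s=\frac{(1-\tau)^2}{h_1\tau}. \tag{11}
$$

This is Eq (10) of [1], with $k=C_{bd}/\Delta$ and $C_{time}=\tau/(4h_1)$.

### The formulas for discrete-valued spikes

Let the spike counts $N_t$ be independent Poisson variables with means $\mu_t=\Delta\exp(\tilde v_t'\phi^*)$. In the point process filter of [1, 9], use the true mean $\mu_t$ in the covariance update, and expand the predicted count to first order about $\phi^*$. The resulting *linearized* filter is (1)–(2) with

$$
H_t=\mu_t\tilde v_t\tilde v_t',\qquad \xi_t=\tilde v_t(N_t-\mu_t).
$$

Since $\operatorname{Cov}[\xi_t]=H_t$, both theorems apply under their stated hypotheses. This gives the formula of [1, Theorem 3] for the linearized filter. We do not bound the error of linearization.

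## Results

### The formulas are not exact for the periodic filter

Take $Z=1$ and $\tilde v_t=(1,(-1)^t)'$, with $g_0$ deterministic and $S_{0|0}=K$. Then $H=I$. In the orthonormal basis $(1,\pm1)'/\sqrt2$, the matrix $H_t$ alternates between $\operatorname{diag}(2,0)$ and $\operatorname{diag}(0,2)$.

The filter thus splits into two uncorrelated scalar filters, each updated at every second step. Each update supplies information $2$, and the nominal variance grows by $2s$ between updates. Applying Theorem 1 with $(h,s)$ replaced by $(2,2s)$ gives

$$
S^*_{t|t}\to(4+4/s)^{-1/2}I,\qquad\text{whereas}\qquad S_+^*=(1+4/s)^{-1/2}I.
$$

These differ for every $s>0$. Their ratio tends to $1$ as $s\to0$ and to $\frac12$ as $s\to\infty$. Moreover, each step leaves one coordinate of the error unchanged, whereas $F=\rho I$ shrinks both. Error terms are therefore unavoidable in (8) and (9), and the relative error need not be small when $s$ is large.

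### The calibrated rates meet their targets up to an explicit margin

Suppose that the selected rate satisfies $\epsilon\le\frac12$. With the rate (10), Theorems 1 and 2 give

$$
\limsup_{t\to\infty}\|S^*_{t|t}\|\le(1+60\chi\epsilon)V_{bd}
$$

for the periodic filter. With the rate (11) and $S_{0|0}=K$, they give

$$
\|\mathrm E[g_j]\|\le(E_{rest}+5\chi\epsilon)\,\|\mathrm E[g_0]\|\qquad\text{for all } j\ge k.
$$

## Discussion

The proof is short because of the choice of variable. The transition matrix $I-S_{t|t}H_t$ in (2) is generally nonsymmetric, and it changes with the direction of each observation. The variable $S_{t|t}^{-1}g_t$ has transition matrix $(I+sS_{t-1|t-1}^{-1})^{-1}$ instead. This matrix is symmetric, has norm at most one, and does not contain $H_t$.

For a general Riccati equation, convergence of the covariance and decay of the transition products depend on each other [7]. Here the trivial norm bound breaks that dependence. The input $H_t$ enters the recursions only additively, so subtracting its centered partial sums is all the averaging that is required.

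Our comparison with [1] rests on its main text, as its supplement was not available to us. The averaged filter is our formalization of the approximations described there. Theorem 2 concerns the original filter and does not depend on that reading.

The constants in Theorem 2 are conservative, and we do not claim that the order $\sqrt s$ is optimal. Its proof uses periodicity only to ensure $D<\infty$, so it also covers any deterministic sequence whose partial sums $B_t$ are bounded for some positive definite $H$. It does not cover the randomly ordered targets simulated in [1]. Nor does it cover the nonlinear point process filter, which can overshoot severely after long silences [10].

## Supporting information

We use one elementary fact about nonnegative sequences. If $a_t\le(1-\theta)a_{t-1}+w_t$ for all large $t$, with $0<\theta\le1$, then $\limsup a_t\le\theta^{-1}\limsup w_t$. It follows by summing a geometric series.

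### Appendix A. Proof of Theorem 1

**Scalar identities.** Fix $m$, drop the subscript, and put $f=\kappa/(\kappa+s)$. The number $\kappa$ is the positive root of $h\kappa(\kappa+s)=s$. Hence $(2\kappa+s)^2=s^2+4s/h$, and

$$
1-f=h\kappa,\qquad \frac{(1-f)^2}{f}=hs,\qquad \frac{\kappa}{1+f}=\frac{\kappa(\kappa+s)}{2\kappa+s}=\frac1{\sqrt{h^2+4h/s}}. \tag{12}
$$

The last expression increases with $s$. Since $(1-f)^2/f$ decreases strictly on $(0,1)$, $f$ decreases strictly with $hs$. This proves the eigenvalue formulas, the monotonicity claims, and $\|F\|=\rho$. In matrix form, the first identity is $I-F=KH$.

**The change of variable.** This step holds for any sequence $H_t\succeq0$. Put

$$
J_t=S_{t|t}^{-1},\qquad G_t=(I+sJ_t)^{-1},\qquad q_t=J_tg_t,\qquad R_t=\mathrm E[q_tq_t'].
$$

Then $G_t$ is symmetric and $\|G_t\|\le1$. Eq (1) is the first identity below. Multiplying (2) by $J_t$ gives the second, and taking second moments gives the third:

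$$
J_t=G_{t-1}J_{t-1}+H_t,\qquad q_t=G_{t-1}q_{t-1}-\xi_t,\qquad R_t=G_{t-1}R_{t-1}G_{t-1}+H_t. \tag{13}
$$

Let $R=K^{-1}(I+F)^{-1}$. From $I-F=KH$ we obtain

$$
K^{-1}=FK^{-1}+H,\qquad R=FRF+H.
$$

Write $X_t=J_t-K^{-1}$ and $Y_t=R_t-R$. Since $F=(I+sK^{-1})^{-1}$,

$$
F-G_t=G_t(G_t^{-1}-F^{-1})F=s\,G_tX_tF. \tag{14}
$$

Also $G_tJ_t-FK^{-1}=(F-G_t)/s$, because $sG_tJ_t=I-G_t$ and $sFK^{-1}=I-F$. Subtracting the equations for $K^{-1}$ and $R$ from (13) therefore gives

$$
X_t=G_{t-1}X_{t-1}F+(H_t-H), \tag{15}
$$

$$
Y_t=G_{t-1}Y_{t-1}G_{t-1}+(H_t-H)+(G_{t-1}RG_{t-1}-FRF). \tag{16}
$$

**The limit.** Now let $H_t=H$. By (15), $\|X_t\|\le\rho^t\|X_0\|$, so $S_{t|t}\to K$ and $G_t\to F$. In (16), the last term tends to zero and $\|G_{t-1}\|^2\le\rho$ for large $t$. Thus $Y_t\to0$, and

$$
S^*_{t|t}=S_{t|t}R_tS_{t|t}\to KRK=S_+^*.
$$

Finally, the expectation of (2) has transition matrix $F_t=I-S_{t|t}H$, which tends to $I-KH=F$. If $S_{0|0}=K$, then $X_t=0$ and $F_t=F$ for all $t$. ∎

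### Appendix B. Proof of Theorem 2

Write $\kappa=\kappa_1$ and $\gamma=1-\rho=h_1\kappa$. Since $\kappa_m(\kappa_m+s)=s/h_m$, we have $\|K\|=\kappa$. The identities $I-F=KH$, $K^{-1}=H(I-F)^{-1}$ and $s\rho=\gamma\kappa$, together with (14), give

$$
\|I-F\|\le\chi\gamma,\qquad \|R\|\le\|K^{-1}\|\le\frac\chi\kappa,\qquad \|G_t-F\|\le\gamma\kappa\|X_t\|. \tag{17}
$$

Both (15) and (16) have the form $V_t=AV_{t-1}C+(B_t-B_{t-1})+W$, with $\|A\|,\|C\|\le1$. Such a step can be rewritten as

$$
V_t-B_t=A(V_{t-1}-B_{t-1})C+(A-I)B_{t-1}C+B_{t-1}(C-I)+W,
$$

so

$$
\|V_t-B_t\|\le\|C\|\,\|V_{t-1}-B_{t-1}\|+D\big(\|I-A\|+\|I-C\|\big)+\|W\|. \tag{18}
$$

**The nominal covariance.** Put $a_t=\|X_t-B_t\|$ and apply (18) to (15). Using (17) and $\kappa D=\epsilon/(4\chi)\le\frac18$,

$$
a_t\le(1-\gamma)a_{t-1}+\gamma D\big(2\chi+\kappa(a_{t-1}+D)\big)\le\left(1-\tfrac78\gamma\right)a_{t-1}+\tfrac{17}8\gamma\chi D.
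$$

Hence $a_t\le(1-\frac78\gamma)^t\|X_0\|+\frac{17}7\chi D$. This is at most $3\chi D$ from some time $t_0$ on, and $t_0=0$ works if $X_0=0$.

For $t\ge t_0$ we thus have $\|X_t\|\le4\chi D=\epsilon/\kappa$. It follows that $J_t\succeq I/(2\kappa)$. Using also (17) and $S_{t|t}-K=-S_{t|t}X_tK$, we get

$$
\|G_t-F\|\le\epsilon\gamma,\qquad \|G_t\|\le\tilde\rho\le1-\frac\gamma2,\qquad \|S_{t|t}\|\le2\kappa,\qquad \|S_{t|t}-K\|\le2\epsilon\kappa. \tag{19}
$$

**The error covariance.** For $t\ge t_0$, (17) and (19) give $\|I-G_t\|\le\frac32\chi\gamma$ and $\|G_tRG_t-FRF\|\le2\epsilon\gamma\chi/\kappa$. Applying (18) to (16) yields

$$
\limsup_{t\to\infty}\|Y_t\|\le D+\frac2\gamma\left(3\chi\gamma D+\frac{2\epsilon\gamma\chi}{\kappa}\right)\le7\chi D+\frac{4\chi\epsilon}\kappa\le\frac{6\chi\epsilon}\kappa.
$$

Now

$$
S^*_{t|t}-S^*_+=S_{t|t}Y_tS_{t|t}+(S_{t|t}-K)RS_{t|t}+KR(S_{t|t}-K).
$$

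The upper limit of its norm is at most $(24+4+2)\chi\epsilon\kappa$. Since $\|S_+^*\|=\kappa/(1+\rho)\ge\kappa/2$, this proves (8).

**The expected error.** Fix $t\ge t_0$ and $k\ge0$. Put $P=S_{t+k|t+k}$ and $\Pi=G_{t+k-1}\cdots G_t$. By (13), $\mathrm E[g_{t+k}]=P\Pi J_t\,\mathrm E[g_t]$.

By (19), $\|\Pi\|\le\tilde\rho^{\,k}$. Writing each factor as $F+(G_j-F)$ and expanding gives $\|\Pi-F^k\|\le\tilde\rho^{\,k}-\rho^k$. Since $K$ commutes with $F$,

$$
P\Pi J_t-F^k=P\Pi X_t+(P-K)\Pi K^{-1}+K(\Pi-F^k)K^{-1}.
$$

The three terms have norms at most $2\epsilon\tilde\rho^{\,k}$, $2\chi\epsilon\tilde\rho^{\,k}$ and $\chi(\tilde\rho^{\,k}-\rho^k)$. This gives the first inequality in (9). The second follows from $\tilde\rho\le1$ and

$$
\tilde\rho^{\,k}-\rho^k=\epsilon\gamma\sum_{j=0}^{k-1}\rho^j\tilde\rho^{\,k-1-j}\le\epsilon. \qquad ∎
$$

### Appendix C. Asymptotic unbiasedness for every learning rate

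This fact is not needed in Appendices A and B. It shows that $\mathrm E[g_tg_t']$ and $\operatorname{Cov}[g_t]$ agree asymptotically.

For $t\ge1$, $J_t=(I-G_{t-1})/s+H_t\preceq(1/s+Th_n)I$. Hence $G_tJ_t\succeq cJ_t$, with $c=(2+sTh_n)^{-1}$. Iterating the first identity in (13) over one period gives $J_{t+T}\succeq c^T\,TH$.

For $t>T$, therefore, $S_{t|t}$ is bounded and $\|G_t\|\le(1+sc^TTh_1)^{-1}<1$. By (13), $\mathrm E[g_t]=S_{t|t}\,\mathrm E[q_t]$ tends to zero geometrically. ∎
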